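\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\R{\mathbb R}
\newcommand\B{\mathbb B}
\newcommand\E{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\cE{\mathcal E}
\newcommand\cT{\mathcal T}
\newcommand\tr{\operatorname{tr}}
\newcommand\vare{\varepsilon}
\newcommand\vt{\vartheta}

\title{Random commuting Hermitian matrices\\ near the limiting sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
McCarthy proved that, for $d\ge4$ and a Gaussian weight, the normalized joint eigenvalues of a random commuting $d$-tuple of $n$-by-$n$ Hermitian matrices become uniformly distributed on the unit sphere. We find the exact rate in this theorem for bounded $C^2$ test functions: it is $1/n$ when $d\ge5$, and $n^{-2/3}$ when $d=4$. The probability of finding an eigenvalue in a fixed smaller concentric ball decays exponentially in $n$ when $d\ge5$, but only exponentially in $n^{1/3}$ when $d=4$. For $d\ge5$ we also show that the moduli of the eigenvalues are asymptotically independent Gaussians, that the largest and the smallest obey independent Gumbel laws, and that the norm of the tuple approaches its limit on the scale $n^{-2/(d-1)}$.
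\end{abstract}

\section{Introduction}

\subsection{Overview}

The commuting $d$-tuples $X=(X^1,\dots,X^d)$ of $n$-by-$n$ Hermitian matrices form a real algebraic set. Following McCarthy \cite{mc}, give this set its Hausdorff measure, multiply by the weight $\exp(-\frac12\sum_r\tr (X^r)^2)$, and normalize. Let $X_n$ be a random tuple with the resulting law, and let $x_1,\dots,x_n\in\R^d$ be the joint eigenvalues of $X_n/\sqrt n$, listed in random order.

The main theorem of \cite{mc} identifies the limiting distribution of these points. For $d\ge4$ it says that
\begin{equation}\label{eqmc}
\lim_{n\to\infty}\frac1n\,\E\tr\phi(X_n/\sqrt n)=\int\phi\,d\sigma
\end{equation}
for bounded continuous $\phi$, where $\sigma$ is normalized area measure on the unit sphere $S$. No rate is given, and two problems are posed. How fast does the eigenvalue distribution tend to zero inside the open unit ball $\B$ \cite[Question 1.16]{mc}? Does $\|X_n\|/\sqrt n$, where $\|X\|=\max_r\|X^r\|$, converge almost surely to the radius of the support, and how quickly \cite[Question 1.14]{mc}?

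In this paper we find the next term in \eqref{eqmc} and answer the first question, on compact subsets of $\B$, for every $d\ge4$. For the second, we prove convergence when $d\ge4$ and find its scale when $d\ge5$.

\subsection{What is different when $d\ge 4$?}

For $d=1$ and $d=2$ the eigenvalues are those of the Gaussian Unitary Ensemble and of the Ginibre ensemble. In those cases one knows the corrections to the limit \cite{jo,ahm} and the law of the extreme eigenvalue \cite{tw,ri}. For $d\ge4$ no determinantal formula is available, and the limit is singular with respect to Lebesgue measure. The eigenvalues lie in a thin layer around $S$, and the first task is to find its thickness.

The sphere appeared in the physics literature as a saddle point \cite{bcv,ah}. Filev and O'Connor \cite{fo} recognized $d=4$ as the critical dimension and simulated the model. Chafa\"\i, Saff and Womersley \cite{csw} proved that $\sigma$ is the equilibrium measure. These works concern the leading order, as do large deviation principles at speed $n^2$ such as \cite{cgz}. We know of no earlier rigorous determination of the thickness of the layer.

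It turns out to be $n^{-1/2}$ when $d\ge5$ and $n^{-1/3}$ when $d=4$. The second case is the more delicate. There the effective potential vanishes on the whole ball, so at leading order nothing keeps an eigenvalue away from the center. The interior is emptied by a smaller force, which is created by the thickness of the layer itself.

\section{Main results}

Throughout, $d\ge4$. Let
\[
s(x)=|x|^2-1,\qquad L(x)=\int\log|x-y|^2\,d\sigma(y),\qquad \zeta(x)=\tfrac12s(x)-L(x)+L_1,
\]
where $L_1$ is the value of $L$ on $S$. The effective potential $\zeta$ is non-negative. Its zero set is $S$ if $d\ge5$ and $\overline\B$ if $d=4$. Put
\[
\kappa=\frac{d-4}{d-3},\qquad v_n=\E\sum_{i=1}^n s(x_i)^2 ,
\]
and write $\partial_\varrho$ for the radial derivative.

\subsection{Main results: the eigenvalue distribution}

Our first theorem sharpens \eqref{eqmc}.

\begin{theorem}\label{thmA}
Let $\phi$ be a bounded Borel function on $\R^d$ that is $C^2$ near $S$, and let $\mathcal D\phi=\int(\partial_\varrho^2\phi-\partial_\varrho\phi)\,d\sigma$.

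{\rm (i)} If $d\ge5$, then
\[
\E\tr\phi(X_n/\sqrt n)=n\int\phi\,d\sigma+\frac{d-1}2\int\partial_\varrho\phi\,d\sigma+\frac{\mathcal D\phi}{2\kappa}+o(1).
\]
Moreover there are $p$ and $C$, depending only on $d$, such that if $\phi$ has $p$ bounded continuous derivatives, then for all $t>0$
\begin{equation}\label{eqconc}
\PP\Big(\Big|\tr\phi(X_n/\sqrt n)-n\int\phi\,d\sigma\Big|>t\|\phi\|_{C^p}\Big)\le Ce^{-t}.
\end{equation}

{\rm (ii)} If $d=4$, then $cn^{1/3}\le v_n\le Cn^{1/3}$ for positive constants $c$ and $C$, and
\[
\E\tr\phi(X_n/\sqrt n)=n\int\phi\,d\sigma+\frac{v_n}8\,\mathcal D\phi+o(n^{1/3}).
\]
\end{theorem}

Let $\rho_n$ be the probability density of $x_1$.

\begin{theorem}\label{thmB}
Let $K\subset\R^d\setminus S$ be compact. There are positive constants $c_K,C_K$ such that the following hold for all $z\in K$ and all large $n$.

{\rm (i)} If $d\ge5$, or if $d=4$ and $K$ lies outside $\overline\B$, then
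\[
n^{-C_K}e^{-n\zeta(z)}\le\rho_n(z)\le n^{C_K}e^{-n\zeta(z)}.
\]

{\rm (ii)} If $d=4$ and $K\subset\B$, then
\[
\exp(-C_Kn^{1/3})\le\rho_n(z)\le\exp(-c_Kn^{1/3}).
\]
\end{theorem}

The probability that a set $U$ contains an eigenvalue lies between $\int_U\rho_n$ and $n\int_U\rho_n$, so it is governed by the same exponents. As an example, \eqref{eqzeta} below gives $\zeta(z)=(1-|z|^2)^2/12$ in $\B$ when $d=6$.

\subsection{Main results: extreme eigenvalues}

Let $\gamma$ be the standard Gaussian measure on $\R$, and put
\[
\alpha_n=\sqrt{2\log n},\qquad \beta_n=\alpha_n-\frac{\log\log n+\log4\pi}{2\alpha_n}.
\]

\begin{theorem}\label{thmC}
Let $d\ge5$ and $y_i=\sqrt{\kappa n}\,(|x_i|-1)$. There is $c>0$ such that for each fixed $k$, uniformly over Borel sets $A_1,\dots,A_k\subset\R$,
\begin{equation}\label{eqrad}
\PP(y_1\in A_1,\dots,y_k\in A_k)=(1+O(n^{-c}))\prod_{j=1}^k\gamma(A_j)+O(e^{-c\log^2n}).
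\end{equation}
Consequently, for all real $t,t'$,
\[
\lim_{n\to\infty}\PP\Big(\max_iy_i\le\beta_n+\frac t{\alpha_n},\ \ \min_iy_i\ge-\beta_n-\frac{t'}{\alpha_n}\Big)=\exp(-e^{-t}-e^{-t'}).
\]
\end{theorem}

\begin{theorem}\label{thmD}
If $d\ge4$, then $\|X_n\|/\sqrt n\to1$ almost surely, however the $X_n$ are coupled. If $d\ge5$, the variables
\[
n^{2/(d-1)}\big(\|X_n\|/\sqrt n-1\big)
\]
are tight. For $d=5$, each of their subsequential limit laws has support unbounded above. For $d\ge6$, each gives full mass to $(-\infty,0)$.
\end{theorem}

Thus for $d\ge6$ about half of the eigenvalues lie outside the sphere, and yet, with probability tending to one, every matrix $X^r_n/\sqrt n$ is a strict contraction.

We do not prove that the limit law in Theorem \ref{thmD} is unique. For $d=4$ we do not find the rate of convergence of the norm, or show that $v_n/n^{1/3}$ converges.

\section{Known results}

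Constants $c,C>0$ may change from line to line. They depend only on $d$ unless we indicate otherwise, and $n$ is always taken sufficiently large. We write $\nu(f)=\int f\,d\nu$ and $\tau(x)=\big||x|-1\big|$, and abbreviate $s(x_i),\tau(x_i),\zeta(x_i)$ to $s_i,\tau_i,\zeta_i$. Cutoff functions are smooth and compactly supported, with values in $[0,1]$.

\subsection{The Ginibre formula}

By \cite[Theorem 4.5]{mc}, the joint density of $x_1,\dots,x_n$ is proportional to
\begin{equation}\label{eqgin}
\prod_{i<j}|x_i-x_j|^2\ \exp\Big(-\frac n2\sum_i|x_i|^2\Big).
\end{equation}
It is invariant under simultaneous rotations. By homogeneity, $n\sum|x_i|^2$ is a $\chi^2$ variable with $n(n-1)+dn$ degrees of freedom, so
\begin{equation}\label{eqmean}
\E\sum_is_i=d-1.
\end{equation}

\subsection{Potential theory on the sphere}

We shall often use that $\sigma(B(x,t))\le Ct^{d-1}$ for all $x$ and $t$. For every $n$, the sphere can be partitioned into $n$ sets of equal area and of diameter at most $Cn^{-1/(d-1)}$ \cite{le}.

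By the Funk--Hecke formula (see e.g.\ \cite{be}), the operator $Tf(\theta)=\int f(y)|\theta-y|^{-2}d\sigma(y)$ acts on spherical harmonics of degree $j$ as multiplication by
\begin{equation}\label{eqfh}
a_1\binom{j+d-3}{j}^{-1},\qquad a_1=\frac{d-2}{2(d-3)}.
\end{equation}

Let $a(x)=\int|x-y|^{-2}d\sigma(y)$, which equals $a_1$ on $S$. The identity
\begin{equation}\label{eqpol}
2x\cdot(x-y)=|x-y|^2+|x|^2-|y|^2
\end{equation}
gives
\begin{equation}\label{eqzeta}
x\cdot\nabla L=1+sa,\qquad x\cdot\nabla\zeta=s(1-a).
\end{equation}
If $d\ge5$, then $a$ is radial, Lipschitz and superharmonic, with $a(0)=1$ and $\Delta a(0)<0$. Hence it decreases with $|x|$, and $a<1$ away from the origin. As $\kappa=2(1-a_1)$, we get
\begin{equation}\label{eqz5}
\zeta\asymp\tau^2,\qquad \zeta=\tfrac12\kappa\tau^2+O(\tau^3)\qquad(d\ge5).
\end{equation}
If $d=4$, Newton's theorem gives $a=\min(1,|x|^{-2})$. Hence
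\begin{equation}\label{eqz4}
\zeta=0\ \text{ on }\overline\B,\qquad \zeta\asymp\min(s^3,s)\ \text{ and }\ |\nabla\zeta|\le s^2\ \text{ off }\B\qquad(d=4).
\end{equation}

Finally, let $\Delta_S$ be the spherical Laplacian, acting on $\theta$ in $x=\varrho\theta$. A direct calculation gives
\begin{equation}\label{eqtheta}
\Theta(x,y):=\Delta_S\log|x-y|^2=\frac{2(d-1)\,x\cdot y}{|x-y|^2}-\frac{4\big(|x|^2|y|^2-(x\cdot y)^2\big)}{|x-y|^4}.
\end{equation}
For $x,y\in S$ this equals $2(d-3)|x-y|^{-2}-(d-2)$.

\section{Energy and linear statistics}

In this section we use the loop equation, as in Johansson \cite{jo}, and control its quadratic term by the energy, as in Lebl\'e and Serfaty \cite{ls}. Lemma \ref{lemcom} is a commutator estimate of the kind proved in \cite{nrs,hrs}, and the truncation of the kernel by scales is as in \cite{hrs}. Since $\sigma$ has no density, we prove the versions that we need.

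\subsection{The energy}

Let $\ell=n^{-1/(d-1)}$. Let $w=n^{-1/3}$ if $d=4$ and $w=n^{-1/2}$ if $d\ge5$. Then $w\le\ell$, and $\zeta=O(1/n)$ where $\tau=O(w)$. Put
\[
\mu=\sum_i\delta_{x_i},\qquad\xi=\mu-n\sigma,\qquad\xi^+=\mu+n\sigma .
\]
Split $-\log|x|^2=k_0(x)+k(x)$, where
\[
k_0(x)=\int_0^{\ell^2}e^{-|x|^2/t}\,\frac{dt}t,\qquad k(x)=k(0)+\int_{\ell^2}^\infty(e^{-|x|^2/t}-1)\,\frac{dt}t ,
\]
and $k(0)=-\log\ell^2+O(1)$. For a signed measure $\nu$ let
\begin{align*}
I(\nu)&=-\iint_{x\ne y}\log|x-y|^2\,d\nu\,d\nu,\\
Q_t(\nu)&=\iint e^{-|x-y|^2/t}\,d\nu\,d\nu=c\int t^{d/2}e^{-t|q|^2/4}|\hat\nu(q)|^2\,dq .
\end{align*}
Define
\[
\cE=n+\int_{\ell^2}^\infty Q_t(\xi)\frac{dt}t+\sum_{i\ne j}k_0(x_i-x_j),\qquad
\cT=\cE+n\sum_i\zeta_i+\frac1w\sum_i\tau_i .
\]
All the terms are non-negative. Since $\xi$ has mass zero and $0\le k_0*\sigma\le C/n$,
\begin{equation}\label{eqIE}
I(\xi)+nk(0)=\cE+O(n).
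\end{equation}

\begin{lemma}\label{lemW}
Let $W(q)=|q|^{-d}(1+\ell^2|q|^2)^{-1}$. Then $Q_t(\xi^+)\le C\cE$ for $t\le\ell^2$, and $\int W|\hat\xi|^2\le C\cE$. In particular $|\xi(f)|\le C\sqrt\cE\,\|f\|_{H^{d/2+1}}$.
\end{lemma}

\begin{proof}
For $t\le\ell^2/2$ we have $e^{-|x|^2/t}\le k_0(x)/\log2$, so $Q_t(\mu)\le C\cE$. Also $Q_t(n\sigma)\le Cn$. Thus $Q_t(\xi)$ and $Q_t(\xi^+)$ are at most $C\cE$ for these $t$. The Fourier formula gives $Q_{2t}\le2^{d/2}Q_t$, which completes the first claim. It follows that
\[
\int_{\ell^2}^\infty Q_t(\xi)\frac{dt}t+\ell^{-2}\int_0^{\ell^2}Q_t(\xi)\,dt\le C\cE .
\]
The left side is the integral of $|\hat\xi|^2$ against a weight that is at least $cW$. To see this, keep only $t\ge|q|^{-2}$ if $\ell|q|\le1$, and only $t\le|q|^{-2}$ otherwise. The last claim follows by Cauchy--Schwarz.
\end{proof}

For bounded $g$, let $\PP_g$ be the probability proportional to $e^{\xi(g)}\PP$, and let $\E_g$ be its expectation. Note that
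\begin{equation}\label{eqtilt}
\log\E e^{\xi(g)}=\int_0^1\E_{tg}\,\xi(g)\,dt .
\end{equation}

\begin{lemma}\label{lemT}
If $\|g\|_\infty\le A$, the density of $\PP_g$ is at most $(C_A/w)^ne^{-2c\cT}$. Hence $\E_ge^{c\cT}\le C_A^n$ and $\E_g\cT\le C_An$. Also $\E\exp(A\sum\zeta_i)\le C_A$.
\end{lemma}

\begin{proof}
We have $\PP_g\le e^{2An}\PP$, so for the density bound we may take $g=0$. Expanding $I(\xi)$ gives
\begin{equation}\label{eqsplit}
\sum_{i\ne j}\log|x_i-x_j|^2=-I(\xi)+2n\xi(L)+n^2L_1 .
\end{equation}
So the density is $Z^{-1}e^{-H}$, where $H=\frac12(I(\xi)+nk(0))+n\sum\zeta_i$.

We first show that $Z\ge(cw)^n$. Take an equal-area partition $E_1,\dots,E_n$ of $S$ with diameters at most $C\ell$. Let $\nu_i$ be the law of $\varrho\theta$, with $\theta$ and $\varrho$ independent and uniform on $E_i$ and $[1-w,1+w]$. Under $\bigotimes\nu_i$, the mean of $I(\xi)$ is
\[
I\Big(\sum_i\nu_i-n\sigma\Big)-\sum_iI(\nu_i).
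\]
Here $I(\nu_i)\ge k(0)-C$, by the bound on the diameters. Let $\lambda$ be the uniform law on $[1-w,1+w]$ minus $\delta_1$. Regarding $\zeta$ as a function of the radius, the first term equals
\[
-n^2\iint\Big(\log\varrho'^2+\frac{\varrho^2}{2\varrho'^2}-\zeta(\varrho/\varrho')\Big)d\lambda(\varrho)\,d\lambda(\varrho')=O(n^2w^4+n)=O(n),
\]
because $\lambda(1)=0$ and $\lambda(\varrho^{\pm2})=O(w^2)$. So the mean of $H$ is at most $Cn$. The $\nu_i$ live on disjoint sets and have densities at most $Cn/w$. Summing over permutations and using Jensen's inequality, we get $Z\ge n!\,(cw/n)^ne^{-Cn}\ge(c'w)^n$.

Next we show that $\sum\tau_i/w\le C(\cE+n\sum\zeta_i)$. By \eqref{eqz5}, $\tau/w\le1+Cn\zeta$ if $d\ge5$. If $d=4$, \eqref{eqz4} gives $\tau/w\le s/w\le C(1+n\zeta)$ off $\B$. For the points of $\B$, take a cutoff $\chi$ equal to $1$ on $\overline\B$. Then
\[
\sum_{x_i\in\B}\tau_i\le-\sum_{x_i\in\B}s_i\le\sum_{x_i\notin\B}s_i+|\xi(\chi s)|,
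\]
and $|\xi(\chi s)|\le C\sqrt\cE\le Cw\cE$ since $\cE\ge n$.

With \eqref{eqIE} this shows that $H\ge2c\cT-Cn$, which proves the density bound. The bound on $\E_ge^{c\cT}$ follows since $\int e^{-c\tau/w}dx\le Cw$. The last two claims follow from Jensen's inequality and $\sum\zeta_i\le\cT/n$.
\end{proof}

Since $n\zeta_i\le\cT$, there is in particular a constant $R$ such that
\begin{equation}\label{eqfar}
\PP(\max_i|x_i|>R)\le e^{-n}.
\end{equation}

\subsection{Linear statistics}

For a vector field $\psi$ supported in $\{|x|\le2\}$, let
\[
K_\psi(x,y)=\frac{(\psi(x)-\psi(y))\cdot(x-y)}{|x-y|^2}.
\]

\begin{lemma}\label{lemcom}
$\big|\iint_{x\ne y}K_\psi\,d\xi\,d\xi\big|\le C\|\psi\|_{C^{2d+4}}\,\cE$.
\end{lemma}

\begin{proof}
Assume that the norm is $1$. Up to an additive constant $k=k_1+k_2$, where $k_1=\int_{\ell^2}^1e^{-|x|^2/t}dt/t$ and $k_2=\int_1^\infty(e^{-|x|^2/t}-1)dt/t$. We have
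\[
K_\psi(x,y)=-\tfrac12(\psi(x)-\psi(y))\cdot\nabla(k_0+k_1+k_2)(x-y).
\]
The term with $k_0$ equals $K_\psi e^{-|x-y|^2/\ell^2}$, so it contributes at most $CQ_{\ell^2}(\xi^+)\le C\cE$. The other two terms vanish on the diagonal.

The term with $k_2$ contributes $-\xi(\psi\cdot\nabla k_2*\xi)$. Away from the origin $|\hat k_2(q)|\le C|q|^{-d}e^{-|q|^2/8}$. By Lemma \ref{lemW} and Cauchy--Schwarz, each derivative of $k_2*\xi$ of positive order is therefore bounded by $C\sqrt\cE$. A second use of Lemma \ref{lemW} bounds the contribution by $C\cE$.

Let $M(q)=q\hat k_1(q)$. By Fourier inversion, the term with $k_1$ contributes at most
\[
C\iint|\hat\psi(q')|\,|M(q+q')-M(q)|\,|\hat\xi(q)|\,|\hat\xi(q+q')|\,dq\,dq' .
\]
Now
\[
|\nabla M(q)|\le C\int_{\ell^2}^1t^{d/2}e^{-t|q|^2/8}\frac{dt}t\le C(1+|q|)^{-d}(1+\ell|q|)^{-2}.
\]
The right side is at most $CW(q)$, and it changes by a factor of at most $(1+|q'|)^{d+2}$ along the segment from $q$ to $q+q'$. Hence
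\[
|M(q+q')-M(q)|\le C(1+|q'|)^{d+3}\sqrt{W(q)W(q+q')}.
\]
As $\int|\hat\psi(q')|(1+|q'|)^{d+3}dq'\le C$, Cauchy--Schwarz in $q$ finishes the proof.
\end{proof}

\begin{proposition}\label{prlin}
There is $p=p(d)$ with the following property. Let $\|f\|_{C^p}\le1$ and $\|g\|_{C^1}\le A$. If $d\ge5$, then $|\E_g\xi(f)|\le C_A$. If $d=4$ and $f$ is biharmonic in $\B$, then $|\E_g\xi(f)|\le C_A\log n$.
\end{proposition}

\begin{proof}
Integration by parts in \eqref{eqgin} gives
\[
\E_g\Big[\mu(\operatorname{div}\psi+\psi\cdot\nabla g)+\sum_{i\ne j}K_\psi(x_i,x_j)-n\mu(\psi\cdot x)\Big]=0 .
\]
Define
\begin{equation}\label{eqXi}
\Xi\psi(x)=\psi(x)\cdot x-2\int K_\psi(x,y)\,d\sigma(y)=\psi(x)\cdot\nabla\zeta(x)+2\int\frac{\psi(y)\cdot(x-y)}{|x-y|^2}\,d\sigma(y).
\end{equation}
Since $\nabla L=x$ on $S$, we have $\iint K_\psi\,d\sigma\,d\sigma=\sigma(\psi\cdot x)$. So the last two terms in the bracket add up to $\iint_{x\ne y}K_\psi\,d\xi\,d\xi-n\xi(\Xi\psi)$. Lemmas \ref{lemT} and \ref{lemcom} now give
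\begin{equation}\label{eqloop}
|\E_g\xi(\Xi\psi)|\le C_A\|\psi\|_{C^{2d+4}}.
\end{equation}

We shall match $f$ to first order on $S$. Suppose first that $\psi(\varrho\theta)=\nabla_S\alpha(\theta)$ near $S$. Integrating by parts on the sphere gives
\[
\Xi\psi(x)=\int\Delta_S\alpha(y)\log|x-y|^2\,d\sigma(y)
\]
near $S$. By \eqref{eqtheta} its restriction to $S$ is $2(d-3)T\alpha-(d-2)\sigma(\alpha)$, and by \eqref{eqpol} its radial derivative on $S$ is $\sigma(\Delta_S\alpha)=0$. Suppose next that $\psi(\varrho\theta)=\beta(\theta)\varrho\theta$ near $S$. Then \eqref{eqpol} gives, for $x=\varrho\theta$ near $S$,
\[
\Xi\psi(x)=-\sigma(\beta)+s(x)\Big(\beta(\theta)-\int\frac{\beta(\theta)-\beta(y)}{|x-y|^2}\,d\sigma(y)\Big).
\]
This is constant on $S$, with radial derivative $2(1-a_1+T)\beta$. So let
\[
\alpha=\frac{T^{-1}(f|_S)}{2(d-3)},\qquad\beta=\tfrac12(1-a_1+T)^{-1}(\partial_\varrho f|_S),
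\]
and let $\psi$ be the sum of the two fields, cut off to a neighborhood of $S$. By \eqref{eqfh} and $a_1\le1$, both inverses lose at most $d-3$ derivatives on Sobolev spaces. Hence $\|\psi\|_{C^{2d+4}}\le C$ if $p$ is large enough. For a suitable constant, $F=f-\Xi\psi-\text{const}$ vanishes on $S$ together with its gradient. By \eqref{eqloop} it remains to bound $\E_g\sum|F(x_i)|$.

For $0\le j\le3$ we have $|\nabla_x^jK_\psi|\le C(1+|x-y|^{-j})$. Hence $F\in C^2(\R^d)$ with $\|F\|_{C^2}\le C$, and $|\nabla^3F|\le C\log(2+1/\tau)$ off $S$. If $d\ge5$, then $|F|\le C\tau^2\le C\zeta$.

If $d=4$, then $\log|x|$ is biharmonic away from $0$, so \eqref{eqz4} and \eqref{eqXi} show that $F$ is biharmonic in $\B$. As $F\in H^2_0(\B)$, it vanishes on $\B$. Thus $\nabla^2F=0$ on $S$ as well, and Taylor's formula gives, off $\B$,
\[
|F|\le C\min\big(1,\tau^3\log(2+1/\tau)\big)\le C(\zeta\log n+1/n).
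\]
In both cases we conclude from $\E_g\sum\zeta_i\le C_A$.
\end{proof}

If $d\ge5$ and $\|f\|_{C^p}\le1$, then \eqref{eqtilt} and Proposition \ref{prlin} give $\E e^{\pm\xi(f)}\le C$. This proves \eqref{eqconc}.

\subsection{One eigenvalue given the others}

Given $(x_j)_{j\ne i}$, the density of $x_i$ is proportional to $e^{h_i}$, where
\[
h_i(x)=\sum_{j\ne i}\log|x-x_j|^2-\frac n2|x|^2 .
\]
Note that $e^{h_i}$ is a polynomial times a Gaussian. Put
\[
\Phi_i(x)=\sum_{j\ne i}\frac1{|x-x_j|^2},\qquad\Psi_i(x)=\sum_{j\ne i}\frac{1-|x_j|^2}{|x-x_j|^2},
\]
and let $\Psi$ be the second sum taken over all $j$. Differentiating and using \eqref{eqpol}, we get
\begin{equation}\label{eqhi}
x\cdot\nabla h_i=s(\Phi_i-n)+\Psi_i-1,\qquad\Delta h_i=2(d-2)\Phi_i-dn .
\end{equation}

\section{The layer when $d=4$}

In this section $d=4$, so $w=\ell$ and $n=\ell^{-3}$. We prove that $v_n\asymp1/\ell$.

\subsection{The lower bound}

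\begin{lemma}\label{lemspread}
If $\|g\|_\infty\le A$ and $\vare>0$, then $\E_g\sum_is_i^21_{\tau_i\le\vare}\ge c_An^{1/3}$ for $n\ge n_0(A,\vare)$.
\end{lemma}

\begin{proof}
The density of $\PP_g$ is at most $(C_A/\ell)^n\prod e^{-c\tau_i/\ell}$. So, for $0<\eta<1$, the probability that $\tau_i\le\eta\ell$ for at least half of the indices is at most $C_A^n\eta^{n/2}$. Choose $\eta=\eta(A)$ to make this less than $1/2$. Then the expected number of $i$ with $\tau_i>\eta\ell$ is at least $n/4$. The expected number with $\tau_i>\vare$ is at most $C_An\ell/\vare=o(n)$. Since $|s|\ge\tau$, the lemma follows.
\end{proof}

\subsection{The field on the sphere}

For the upper bound, the eigenvalues outside $\B$ are easy to handle. There $s^2\le\ell^2+C\zeta/\ell+C\zeta^2$ by \eqref{eqz4}, so Lemma \ref{lemT} gives
\begin{equation}\label{eqout}
\E\sum_{x_i\notin\B}s_i^2\le C/\ell .
\end{equation}
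Inside $\B$ the potential $\zeta$ is of no help. We shall bound the contribution of those eigenvalues by the values of $\Psi$ on the sphere, which we estimate first.

\begin{lemma}\label{lemPsi}
$\E\,\sigma(|\Psi|)\le C/\ell$.
\end{lemma}

\begin{proof}
By \eqref{eqpol}, the radial derivative of $-(k+k_0)*\xi$ on $S$ is $\Psi$. We have $|\nabla k_0(x)|=2e^{-|x|^2/\ell^2}/|x|$, so $|\nabla k_0|*\sigma\le C\ell^2$. Therefore, with $\omega=|\nabla k*\xi|$,
\[
\sigma(|\Psi|)\le\sigma(\omega)+Cn\ell^2=\frac{\mu(\omega)-\xi(\omega)}n+\frac C\ell .
\]
It suffices to show that $\E\mu(\omega)$ and $\E|\xi(\omega)|$ are $O(n/\ell)$.

\emph{Step 1: the force on an eigenvalue.} Since $\int\Delta e^{h_i}=0$, \eqref{eqhi} gives
\[
\tfrac14\,\E\sum_i|\nabla h_i(x_i)|^2=n^2-\E\sum_{i\ne j}|x_i-x_j|^{-2}.
\]
The kernel $k_*(x)=(1-e^{-|x|^2/\ell^2})/|x|^2=\int_{\ell^2}^\infty e^{-|x|^2/t}dt/t^2$ is positive definite. It satisfies $k_*(0)=\ell^{-2}$ and $1-2\tau-C\ell\le k_**\sigma\le1$, because $1-2\tau\le a\le1$. Expanding $\iint k_*(x-y)\,d\xi\,d\xi\ge0$ yields
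\[
\sum_{i\ne j}k_*(x_i-x_j)\ge n^2-4n\sum_i\tau_i-Cn\ell^{-2}.
\]
Let $\Upsilon=\sum_{i\ne j}e^{-|x_i-x_j|^2/\ell^2}|x_i-x_j|^{-2}$. As $\E\sum\tau_i\le Cn\ell=C\ell^{-2}$, we obtain
\begin{equation}\label{eqforce}
\E\sum_i|\nabla h_i(x_i)|^2+\E\Upsilon\le Cn\ell^{-2}.
\end{equation}

\emph{Step 2: the term $\mu(\omega)$.} Since $\nabla k(0)=0$,
\[
\nabla k*\xi(x_i)=-\nabla h_i(x_i)-\sum_{j\ne i}\nabla k_0(x_i-x_j)+n\nabla k_0*\sigma(x_i)-n\nabla\zeta(x_i).
\]
Take absolute values, sum over $i$, and take expectations. The first term contributes $O(n/\ell)$, by \eqref{eqforce} and Cauchy--Schwarz. The second contributes at most $\E[\ell\Upsilon+\ell^{-1}Q_{\ell^2}(\xi^+)]=O(n/\ell)$. The third contributes $O(n^2\ell^2)=O(n/\ell)$. So does the fourth, by \eqref{eqz4} and \eqref{eqout}.

\emph{Step 3: the term $\xi(\omega)$.} Let $\eta$ be the Gaussian probability density with $\hat\eta(q)=e^{-\ell^2|q|^2/16}$. Away from the origin,
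\[
\hat k(q)=c|q|^{-4}(1+\ell^2|q|^2/4)e^{-\ell^2|q|^2/4}.
\]
So, by Lemma \ref{lemW}, $\nabla^2k*\xi=\eta*Y$ for a matrix-valued function $Y$ with $\|Y\|_2^2\le C\cE$. In particular $|\nabla\omega|\le\eta*|Y|$. Integrating by parts, which is legitimate because $\omega=O(|x|^{-2})$ at infinity, we get
\[
|\xi(\eta*\omega)|\le C\|\nabla\omega\|_2\Big(\int|q|^{-2}\hat\eta^2|\hat\xi|^2\,dq\Big)^{1/2}\le C\cE/\ell ,
\]
since $|q|^{-2}\hat\eta^2\le C\ell^{-2}W$. Next, $|\omega(x)-\omega(x-y)|\le|y|\int_0^1(\eta*|Y|)(x-ty)\,dt$. Integrating against $\eta(y)\,dy\,d\xi^+(x)$ gives
\[
\xi^+(|\omega-\eta*\omega|)\le C\ell\,\|Y\|_2\,\|\eta*\xi^+\|_2\le C\cE/\ell ,
\]
because $\|\eta*\xi^+\|_2^2=c\,\ell^{-4}Q_{\ell^2/2}(\xi^+)$. Thus $\E|\xi(\omega)|\le Cn/\ell$.
\end{proof}

\subsection{The upper bound}

Let $\vt(x)=1-|x|^2$ and $\vt_i=\vt(x_i)$, and write
\[
[x,y]^2=|x-y|^2+\vt(x)\vt(y)=1-2x\cdot y+|x|^2|y|^2 .
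\]
For $x\in\B$ the function $[\,\cdot\,,x]^{-2}$ is harmonic in $\B$. Up to a constant factor, the Green function of $\B$ is
\[
G(y,x)=\frac1{|y-x|^2}-\frac1{[y,x]^2}=\frac{\vt(x)\vt(y)}{|y-x|^2[y,x]^2}\ \ge\ \frac{\vt(x)\vt(y)}{[y,x]^4}.
\]
Give $\B$ the hyperbolic metric $2|dx|/\vt$, with volume $dV=16\vt^{-4}dx$ and Laplacian $\Delta_H=\frac14\vt^2\Delta+\vt\,x\cdot\nabla$. The key observation is that in dimension four the terms containing $\Phi_i$ in \eqref{eqhi} cancel in this operator:
\begin{equation}\label{eqhyp}
\Delta_Hh_i=\vt\,(\Psi_i-1).
\end{equation}
An eigenvalue is unlikely to sit where $h_i$ is strongly subharmonic; compare the isotropic averaging of \cite{th}. This bounds $\Psi_i$ near most eigenvalues. The maximum principle then carries the bound to the origin, as in the classical domination principle.

\begin{proposition}\label{prv}
$v_n\le Cn^{1/3}$.
\end{proposition}

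\begin{proof}
Let $D(x)=\{y\in\B:|y-x|\le\tanh(\frac12)[y,x]\}$ be the closed hyperbolic ball of radius $1$ about $x$. For $y\in D(x)$ we have $\vt(y)\asymp\vt(x)$. By Harnack's inequality, a positive harmonic function on $\B$ takes comparable values at $x$ and $y$. In particular $[y,x']\asymp[x,x']$ for every $x'\in\B$.

Call $i$ \emph{bad} if $x_i\in\B$ and the $V$-average of $h_i$ over $D(x_i)$ is at least $h_i(x_i)+M$. Call $i$ \emph{good} if $x_i\in\B$ and $i$ is not bad. Fix the other eigenvalues. At a bad position $x$, Jensen's inequality bounds $e^{h_i(x)}$ by $e^{-M}$ times the average of $e^{h_i}$ over $D(x)$. Since $y\in D(x)$ if and only if $x\in D(y)$, Fubini's theorem gives
\[
\int_{\rm bad}\vt^2e^{h_i}\,dx=\frac1{16}\int_{\rm bad}\vt^6e^{h_i}\,dV\le Ce^{-M}\int_\B\vt^2e^{h_i}\,dx .
\]
Fix $M$ so that $Ce^{-M}\le1/2$. Then
\begin{equation}\label{eqgood}
\E\sum_{x_i\in\B}\vt_i^2\le2\,\E\sum_{i\ \rm good}\vt_i^2 .
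\end{equation}

The next steps are deterministic. Let $\mathcal P$ denote the Poisson extension from $S$ to $\B$, and let $\Pi=\mathcal P|\Psi|$. For $x_i,y\in\B$,
\[
\Psi_i(y)=\mathcal P\Psi(y)-\frac{\vt_i}{[y,x_i]^2}+\sum_{j\ne i,\ x_j\in\B}\vt_jG(y,x_j).
\]
Put
\[
\Sigma_i=\sum_{x_j\in\B}\frac{\vt_i\vt_j^2}{[x_i,x_j]^4},
\]
in which the term $j=i$ equals $1/\vt_i$. Then
\[
\Psi_i-1\ge c\,\Sigma_i-C\big(\Pi(x_i)+1/\vt_i\big)\qquad\text{on }D(x_i).
\]
By Green's formula, if $\Delta_Hh_i\ge t\ge0$ on $D(x_i)$, then the average of $h_i$ over $D(x_i)$ is at least $h_i(x_i)+ct$. (The logarithmic poles of $h_i$ do not matter, as $h_i\in W^{2,1}_{\rm loc}$.) So \eqref{eqhyp} shows that
\begin{equation}\label{eqSig}
\Sigma_i\le C\big(\Pi(x_i)+1/\vt_i\big)\qquad\text{for every good }i .
\end{equation}

Let $J$ be the set of good $i$ with $\vt_i\ge\ell$, and define
\[
U(y)=\sum_{j\in J}\vt_j\min\big(G(y,x_j),\,20\vt_j^{-2}\big).
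\]
Since $[y,x_j]\ge\vt_j/2$, we have $G(y,x_j)<20\vt_j^{-2}$ off $D(x_j)$. So $U$ is harmonic in $\B\setminus\bigcup_{j\in J}D(x_j)$. It is continuous on $\overline\B$ and vanishes on $S$. The $j$th minimum is at most $C\vt(y)\vt_j/[y,x_j]^4$, both on $D(x_j)$ and off it. Hence, for $i\in J$ and $y\in D(x_i)$, \eqref{eqSig} gives
\[
U(y)\le C\Sigma_i\le C(\Pi(y)+1/\ell).
\]
By the maximum principle, $U\le C(\Pi+1/\ell)$ throughout $\B$. Evaluate at the origin, where $G(0,x_j)\ge\vt_j$ and $\Pi(0)=\sigma(|\Psi|)$:
\[
\sum_{j\in J}\vt_j^2\le C\big(\sigma(|\Psi|)+1/\ell\big).
\]
The good indices outside $J$ contribute at most $n\ell^2=1/\ell$. Now take expectations, and use Lemma \ref{lemPsi}, \eqref{eqgood} and \eqref{eqout}.
\end{proof}

\section{Density of eigenvalues off the sphere}

Let $u(z)=\int\log|z-x|^2\,d\xi(x)$. By \eqref{eqgin}, the eigenvalues $x_0,\dots,x_n$ of $X_{n+1}/\sqrt n$ have the law
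\begin{equation}\label{eqnp}
N_n^{-1}e^{u(x_0)-n\zeta(x_0)}\,dx_0\,d\PP(x_1,\dots,x_n),
\end{equation}
where $N_n$ is a normalizing constant. So $x_0$ has density $N_n^{-1}e^{-n\zeta(z)}\E e^{u(z)}$. This differs from $\rho_{n+1}$ by a dilation by $\sqrt{1+1/n}$, which changes $n\zeta$ by $O(1)$ on compact sets.

\begin{lemma}\label{lemN}
$|\log N_n|\le C\log n$.
\end{lemma}

\begin{proof}
By rotation invariance $\E u(z)=\E\xi(\Lambda_{|z|})$, where $\Lambda_\varrho(x)=\int\log|\varrho\theta-x|^2d\sigma(\theta)$. We have $\Lambda_1=L$, and $\E\xi(L)=\frac{d-1}2-\E\sum\zeta_i=O(1)$ by \eqref{eqmean}. For $\varrho$ near $1$, $\Lambda_\varrho(x)$ is Lipschitz in $\varrho$, uniformly in $x$. So $\E u(z)\ge-C$ when $\tau(z)\le1/n$, and Jensen's inequality gives $N_n\ge c/n$.

Let $\tilde\E$ be expectation under \eqref{eqnp}, and put
\[
h=u(x_0)-n\zeta(x_0)=\sum_{j=1}^n\big(\log|x_0-x_j|^2-L_1\big)-\frac n2s(x_0).
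\]
Then $\tilde\E e^{-h-\pi|x_0|^2}=1/N_n$, so $\log N_n\le\tilde\E h+\pi\tilde\E|x_0|^2$. By \eqref{eqmean}, $\tilde\E s(x_0)=O(1/n)$. By \eqref{eqsplit} and \eqref{eqIE},
\[
\E\log|x_1-x_2|^2\le L_1+C\frac{\log n}n .
\]
Applying this with $n+1$ in place of $n$, and dilating, gives $\tilde\E h\le C\log n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
Constants may now depend on $K$. Enlarge $K$ slightly to allow for the dilation. By Lemma \ref{lemN}, we must show that $\log\E e^{u(z)}$ is $O(\log n)$ in case (i), and lies between $-Cn^{1/3}$ and $-cn^{1/3}$ in case (ii).

\emph{Upper bound in} (i). Choose a cutoff $\chi$ equal to $1$ near $\{\zeta=0\}$ and to $0$ near $K$, and let $f=\chi\log|z-\cdot|^2$. If $d=4$, then $f$ is biharmonic in $\B$. Where $\chi\ne1$ we have $\zeta\ge c(1+|x|^2)$, so $u(z)\le\xi(f)+C\sum\zeta_i$. By Cauchy--Schwarz, Lemma \ref{lemT}, \eqref{eqtilt} and Proposition \ref{prlin},
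\[
\E e^{u(z)}\le C\big(\E e^{2\xi(f)}\big)^{1/2}\le n^C .
\]

\emph{Upper bound in} (ii). Let
\[
m(x)=\frac{\vt(z)\vt(x)}{[z,x]^2},\qquad H_z(x)=\log[z,x]^2-m(x).
\]
Both are smooth on a neighborhood of $\overline\B$, uniformly for $z\in K$. The function $H_z$ is biharmonic there, because $\log[z,x]^2$ is, and $m$ is $1-|x|^2$ times a harmonic function. We have
\[
\log|z-x|^2=H_z(x)-\big(-\log(1-m)-m\big).
\]
The bracket, which on $\B$ is a multiple of Boggio's Green function for $\Delta^2$ \cite{bo}, is non-negative. It is at least $m^2/4$ when $|m|\le1/2$.

Choose a cutoff $\chi$ supported in the neighborhood above and equal to $1$ near $\overline\B$. Choose a cutoff $\chi_1$ equal to $1$ near $S$, and supported where $\chi=1$ and $|m|\le1/2$ for all $z\in K$. Put $g=\chi H_z-\chi_1m^2/4$. Then $\log|z-\cdot|^2\le g+C\zeta$, with equality on $S$. As before, it follows that $\E e^{u(z)}\le C(\E e^{2\xi(g)})^{1/2}$. Near $S$ we have $m^2\ge cs^2$. So Proposition \ref{prlin} and Lemma \ref{lemspread} give, for $0\le t\le2$,
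\[
\E_{tg}\xi(g)=\E_{tg}\xi(\chi H_z)-\tfrac14\E_{tg}\mu(\chi_1m^2)\le C\log n-cn^{1/3}.
\]
Now apply \eqref{eqtilt}.

\emph{Lower bounds.} By Jensen's inequality, it suffices to bound $\E u(z)$ from below. In case (i) take $\chi$ and $f$ as in the upper bound. In case (ii) take $f=\chi\log|z-\cdot|^2$, with $\chi=1$ near $S$ and $\chi=0$ near $K$. Then
\[
\E u(z)=\E\xi(f)+n\int(1-\chi(x))\log|z-x|^2\,\rho_n(x)\,dx .
\]
By the upper bounds, a small ball of fixed radius about $z$ contributes $o(1)$ to the second term. Outside that ball, $(1-\chi)\log|z-\cdot|^2$ is at least $-C\zeta$ in case (i), and at least $-Cs^2$ in case (ii).

In case (i), Proposition \ref{prlin} now gives $\E u(z)\ge-C\log n$. In case (ii) we may replace $f$ in $\E\xi(f)$ by its average over rotations, which has the form $\sigma(f)+c_zs+O(s^2)$ with $c_z$ bounded. By \eqref{eqmean} and Proposition \ref{prv}, $\E u(z)\ge-C(1+v_n)\ge-Cn^{1/3}$.
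\end{proof}

Theorem \ref{thmB} and \eqref{eqfar} show that for every $d\ge4$ and $\vare>0$,
\begin{equation}\label{eqnear}
\PP(\max_i\tau_i>\vare)\le\exp(-c_\vare n^{1/3}).
\end{equation}

\section{The layer when $d\ge5$}

We shall show that the modulus of one eigenvalue is nearly Gaussian, even when all the other eigenvalues are given. The obstacle is the singular force from its close neighbors. We control that force by integrating by parts in the angular variable.

\begin{proof}[Proof of Theorem \ref{thmC}]
Call an event \emph{negligible} if its probability is $O(e^{-c\log^2n})$. Let $\mathcal A=\{1/2\le|x|\le2\}$ and $b=n^{-1/(8p+32)}$, with $p$ as in Proposition \ref{prlin}. Fix a cutoff $\chi$ equal to $1$ on $\{|x|\le1\}$ and supported in $\{|x|\le2\}$.

\emph{Step 1: distant eigenvalues.} For $x\in\mathcal A$, consider the three functions of $y$ obtained by multiplying $1-\chi((x-y)/b)$ by
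\[
\Theta(x,y),\qquad\frac1{|x-y|^2},\qquad\frac{1-|y|^2}{|x-y|^2}.
\]
Their $C^p$ norms, and their Lipschitz constants in $x$, are at most $Cb^{-p-4}=Cn^{1/8}$. Let $\Omega_i$ be the event that $|\sum_{j\ne i}f(x_j)-n\sigma(f)|\le n^{1/4}$ for all $x\in\mathcal A$ and each of these functions $f$. It does not depend on $x_i$. Applying \eqref{eqconc} on an $n^{-2}$-net of $\mathcal A$ shows that its complement is negligible.

We have $|x|^2|y|^2-(x\cdot y)^2\le|x|^2|x-y|^2$. So \eqref{eqtheta} gives $\Theta(x,y)\asymp|x-y|^{-2}$ when $x\in\mathcal A$ and $|x-y|\le2b$. Also $\int\Theta(x,y)\,d\sigma(y)=\Delta_SL=0$. Thus the three functions have $\sigma$-means $O(b)$, $a(x)+O(b)$ and $0$. Put
\[
\Phi_i^b(x)=\sum_{j\ne i}\frac{\chi((x-x_j)/b)}{|x-x_j|^2},\qquad s_i^*=\max_{j\ne i}|s_j| .
\]
On $\Omega_i$ we obtain, throughout $\mathcal A$,
\begin{equation}\label{eqthree}
\Delta_Sh_i\ge c\,\Phi_i^b-Cnb,\qquad\Phi_i=na+\Phi_i^b+O(nb),\qquad|\Psi_i|\le s_i^*\Phi_i^b+n^{1/4}.
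\end{equation}

\emph{Step 2: close eigenvalues.} The conditional density of $|x_i|$ is proportional to
\[
F_i(\varrho)=\varrho^{d-1}\int e^{h_i(\varrho\theta)}\,d\sigma(\theta).
\]
Let $\langle\cdot\rangle$ denote the average over $\theta$ with weight $e^{h_i(\varrho\theta)}$. Since $\int\Delta_Se^{h_i}d\sigma=0$, we have $\langle\Delta_Sh_i\rangle=-\langle|\nabla_Sh_i|^2\rangle\le0$. So the first inequality in \eqref{eqthree} gives $\langle\Phi_i^b\rangle\le Cnb$. Now \eqref{eqhi}, \eqref{eqzeta} and the rest of \eqref{eqthree} give
\[
\varrho(\log F_i)'=d-1+\langle x\cdot\nabla h_i\rangle=-n\varrho\,\zeta'(\varrho)+O\big(nb\tau+nbs_i^*+n^{1/4}\big),
\]
where $\tau=|\varrho-1|$. Hence on $\Omega_i$, for $1/2\le\varrho\le2$,
\begin{equation}\label{eqF}
\log\frac{F_i(\varrho)}{F_i(1)}=-n\zeta(\varrho)+O\big(nb\tau^2+nbs_i^*\tau+n^{1/4}\tau\big).
\end{equation}

\emph{Step 3: confinement.} Let $\lambda=n^{-1/2}\log n$. If $\varrho\in[1/2,2]$ and $|\varrho^2-1|>\lambda+s_i^*/2$, then $\tau\ge(\lambda+s_i^*)/6$, and the error in \eqref{eqF} is $o(n\tau^2)$. By \eqref{eqz5}, the right side of \eqref{eqF} is then at most $-cn(\lambda+s_i^*)^2$. For $\tau\le1/n$ it is at least $-C(1+s_i^*)$. So on $\Omega_i$, the conditional probability that $x_i\in\mathcal A$ and $|s_i|>\lambda+s_i^*/2$ is at most
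\[
Cn\exp\big(C(1+s_i^*)-cn(\lambda+s_i^*)^2\big)=O(e^{-c'\log^2n}).
\]
With \eqref{eqnear}, this shows that off a negligible event $|s_i|\le\lambda+s_i^*/2$ for every $i$. Taking the maximum over $i$ gives $\max_i|s_i|\le2\lambda$.

\emph{Step 4: the Gaussian law.} Let $\Omega_i'\subset\Omega_i$ be the event on which $s_i^*\le2\lambda$ and the conditional probability of $\tau_i>2\lambda$ is at most $e^{-c\log^2n}$. For small $c$ its complement is negligible, by Step 3 and Markov's inequality. On $\Omega_i'$, \eqref{eqF} and \eqref{eqz5} give
\[
F_i(\varrho)=F_i(1)\,e^{-\kappa n\tau^2/2}\,(1+O(n^{-c}))\qquad(\tau\le2\lambda).
\]
So on $\Omega_i'$, uniformly over Borel sets $A$,
\[
\PP\big(y_i\in A\mid(x_j)_{j\ne i}\big)=(1+O(n^{-c}))\,\gamma(A)+O(e^{-c\log^2n}).
\]
Applying this for $i=1,\dots,k$ in turn proves \eqref{eqrad}.

Finally, let $N_+$ count the $y_i$ above $\beta_n+t/\alpha_n$, and let $N_-$ count those below $-\beta_n-t'/\alpha_n$. Since $n\gamma((\beta_n+t/\alpha_n,\infty))\to e^{-t}$, \eqref{eqrad} shows that the joint factorial moment of $(N_+,N_-)$ of order $(j,k)$ tends to $e^{-jt-kt'}$. So $N_+$ and $N_-$ converge to independent Poisson variables with means $e^{-t}$ and $e^{-t'}$. The probability that both vanish has the limit claimed.
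\end{proof}

Since $|s|\le C(1+\zeta)$, Lemma \ref{lemT} shows that each moment of $s_1$ is bounded in $n$, for every $d\ge4$. For $d\ge5$, the negligible event $\tau_1>2\lambda$ therefore contributes $o(1)$ to each moment of $y_1$. Hence, by \eqref{eqrad}, the absolute moments of $y_1$ converge to those of $\gamma$. In particular
\begin{equation}\label{eqv5}
v_n=n\E s_1^2\to4/\kappa\qquad(d\ge5).
\end{equation}

\section{Traces and norms}

\subsection{The rate of convergence}

\begin{proof}[Proof of Theorem \ref{thmA}]
We have already proved \eqref{eqconc}. The bounds on $v_n$ for $d=4$ come from Lemma \ref{lemspread} and Proposition \ref{prv}. By rotation invariance, we may replace $\phi$ in $\E\sum\phi(x_i)$ by its average over rotations. As a function of $s$, this average is
\[
\sigma(\phi)+\tfrac12\sigma(\partial_\varrho\phi)\,s+\tfrac18(\mathcal D\phi)\,s^2+e(s)s^2,
\]
where $e$ is bounded and $e(s)\to0$ as $s\to0$. For each $\vare>0$, \eqref{eqnear}, the bound $\E s_1^4\le C$ and Cauchy--Schwarz give $\E\sum s_i^21_{\tau_i>\vare}\to0$. So \eqref{eqmean} yields
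\[
\E\tr\phi(X_n/\sqrt n)=n\sigma(\phi)+\frac{d-1}2\,\sigma(\partial_\varrho\phi)+\frac{v_n}8\,\mathcal D\phi+o(1+v_n).
\]
This gives (ii), and with \eqref{eqv5} it gives (i).
\end{proof}

\subsection{The norm}

\begin{proof}[Proof of Theorem \ref{thmD}]
Let $M_n=\|X_n\|/\sqrt n=\max_{i,r}|x_i^r|$, and let $e_1$ be the first coordinate vector. If $B(e_1,\vare)$ contains no eigenvalue, then Lemma \ref{lemW}, applied to a bump function, gives $\cE\ge c_\vare n^2$. By Lemma \ref{lemT} the probabilities of these events are summable. With \eqref{eqnear} and the Borel--Cantelli lemma, this shows that $M_n\to1$ almost surely.

Now let $d\ge5$. Write $|x_1|=1+\vare_ny_1\ell^2$, where $\vare_n=\ell^{-2}(\kappa n)^{-1/2}$. Then $\vare_n=\sqrt2$ if $d=5$, and $\vare_n\to0$ if $d\ge6$. The direction $x_1/|x_1|$ is uniform and independent of $|x_1|$.

\emph{Upper tail.} For $h\ge1/2$ we have $\sigma\{\theta:\varrho\theta^1>h\}\le C(\varrho-h)_+^{(d-1)/2}$. Since $n\ell^{d-1}=1$, we get for each fixed real $t$
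\[
\PP(M_n>1+t\ell^2)\le2dn\,\PP(x_1^1>1+t\ell^2)\le C\,\E(\vare_ny_1-t)_+^{(d-1)/2}.
\]
The moments of $y_1$ are bounded, so this gives tightness from above. If $d\ge6$ and $t<0$, the right side tends to $C|t|^{(d-1)/2}$. Letting $t\uparrow0$ shows that no limit law charges $[0,\infty)$.

\emph{Lower tail.} Fix $A\ge1$ and let $b=A\ell$. Put $\chi_z(x)=\chi((x-z)/b)$, with $\chi$ as in the proof of Theorem \ref{thmC}. Since $b^d|\hat\chi(bq)|^2\le CW(q)$, Plancherel's theorem and Lemma \ref{lemW} give $\int\xi(\chi_z)^2dz\le Cb^d\cE$. By rotation invariance and $\E\cE\le Cn$, there is a point $z=\varrho e_1$ with $|\varrho-1|\le b/2$ such that
\begin{equation}\label{eqloc}
\E\,\xi(\chi_z)^2\le Cb^{d-1}n=CA^{d-1}.
\end{equation}
If $B(e_1,3b)$ contains no eigenvalue, then $\xi(\chi_z)\le-cA^{d-1}$. So this happens with probability at most $CA^{1-d}$. The probability that $B(e_1,3b)$ contains an eigenvalue of modulus less than $1-t\ell^2$ is at most $CA^{d-1}\PP(\vare_ny_1<-t)$. If neither event occurs, then for some $i$
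\[
x_i^1=\tfrac12\big(|x_i|^2+1-|x_i-e_1|^2\big)\ge1-(t+5A^2)\ell^2 .
\]
Choosing first $A$ and then $t$ large gives tightness from below.

\emph{The case $d=5$.} Fix $t>0$, and let $N$ count the $i$ with $x_i^1>1+t\ell^2$ and $|x_i|\le1+(t+2)\ell^2$. This includes every $i$ for which $\vare_ny_i\in[t+1,t+2]$ and $x_i/|x_i|$ is within $\ell$ of $e_1$. So $\E N\ge c_t>0$ by \eqref{eqrad}. For large $n$ all the points counted lie in $B(e_1,3\ell)$. Taking $A=6$ in \eqref{eqloc}, we get $N\le\xi(\chi_z)+C$, and so $\E N^2\le C$. Hence
\[
\PP(M_n>1+t\ell^2)\ge\frac{(\E N)^2}{\E N^2}\ge c_t'>0 .
\]
As $t$ is arbitrary, no limit law has support bounded above.
\end{proof}

\section{Notation}

$S$, $\B$, $\sigma$: the unit sphere, the open unit ball, and normalized area measure on $S$

$s=|x|^2-1$, \quad $\vt=1-|x|^2$, \quad $\tau=\big||x|-1\big|$

$L$, $a$: the integrals of $\log|x-y|^2$ and $|x-y|^{-2}$ against $d\sigma(y)$

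$\zeta=s/2-L+L_1$, \quad $\kappa=(d-4)/(d-3)$, \quad $v_n=\E\sum s_i^2$

$\ell=n^{-1/(d-1)}$; \quad $w=n^{-1/3}$ if $d=4$, and $w=n^{-1/2}$ if $d\ge5$

$\mu=\sum\delta_{x_i}$, \quad $\xi=\mu-n\sigma$, \quad $\xi^+=\mu+n\sigma$

$k$, $k_0$, $Q_t$, $\cE$, $\cT$, $\PP_g$: see Subsection 4.1

$h_i$, $\Phi_i$, $\Psi_i$, $\Psi$: see Subsection 4.3

\end{document}
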